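# Locating the Orange by Comparing Apples: Minimax Rates for an Unknown Norm and a Known Sampling Density

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this paper, we ask whether an ideal can be located from pairwise comparisons when the measure of similarity is an unknown norm and none of the alternatives need resemble the ideal. Alternatives are drawn from a known density on $\mathbb R^q$, $q\ge2$, which is bounded, has bounded support, and is bounded below on some ball. Comparisons within that ball determine the ideal if the ball contains it or if the norm is strictly convex. This remains true for a panel whose members share the ideal but use different norms. In both cases, an observer that stores $q+1$ real numbers and two integers converges to the ideal. Our main result is that, for noiseless responses and fixed $q$, the minimax error after $k$ comparisons has exact order $k^{-(q+3)/(2q+2)}$. This holds over norms of bounded eccentricity when the ideal is well inside the ball, and over uniformly strongly convex such norms when it lies anywhere in a bounded region. The ideal is thus found faster than $k^{-1/2}$ in every dimension, although the norm cannot be learned faster than $k^{-2/(q+1)}$.**

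## I. INTRODUCTION

Suppose that a person is shown apples, two at a time, and tells us which of each pair is more like an orange. We never see the orange, and we are not told what "like" means. Can we work out what the orange looks like? The same question faces a robot whose attempts at a motion are ranked by a human operator. All of the attempts may be poor, and the operator cannot write down the yardstick being used.

Kingston and Egerstedt [1] modeled such judgments by a cost equal to the distance from an unknown ideal, as in the ideal point model of Coombs [2]. They proposed an observer that seeks the ideal without storing past comparisons. Their convergence theorem assumes that the distance comes from a known inner product, that the audience behaves as one consistent person, and that alternatives arbitrarily near the ideal are presented.

In this paper, we remove these three assumptions. In exchange, we assume that the experimenter knows the density from which alternatives are drawn, and that it satisfies the bounds of Section II-B. The starting point is that, whatever the norm, a comparison is unchanged when both alternatives are dilated about the ideal. This yields linear equations for the ideal in which the norm does not appear. From them we obtain an exact criterion for one person's ideal to be identifiable (Theorem 3.1) and a finite-memory observer (Theorem 3.2).

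We then determine the best possible accuracy for noiseless responses in fixed dimension $q\ge2$. On compact families of models for which the equations have a unique solution, $k$ comparisons give an error of order $k^{-1/2-1/(q+1)}$ (Theorem 4.1). No method does better, even if the norm is known to be smooth and nearly Euclidean (Theorem 4.2).

Earlier guarantees concern parametric distances. For a known Euclidean norm, Jamieson and Nowak [3] study active ranking, and Massimino and Davenport [4] obtain an error of order $1/k$, up to logarithms, from random comparisons. An unknown Mahalanobis distance is learned together with the ideal in [5], [6], and its identifiability is studied further in [7]. In economics, [8] treats the recovery of general preference relations from finite data. We know of no published work that gives the minimax rate for the ideal under a nonparametric norm, or that locates it from outside under such a norm.

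Several of our tools come from elsewhere. Integration by parts against a sampling density underlies average derivative estimation [9]. Correcting a rough set estimate with a second sample is a standard device in volume estimation [10], [11]. Indeed, our exponent is also the minimax exponent for the volume of a convex body [11], [12]. What differs here is that each observation involves two unknown values of the norm, so the lower bound does not split into independent cells. We handle this through a sparse random graph formed by the comparisons.

## II. PROBLEM FORMULATION

### A. Costs and Comparators

We identify an alternative with its feature vector in $\mathbb R^q$, $q\ge2$, and write $|\cdot|$ for the Euclidean norm. A *gauge* is a convex function $g$ with $g(tz)=tg(z)$ for $t>0$ and $g(z)>0$ for $z\neq0$. In other words, it is a norm that need not be symmetric. It is *strictly convex* if the boundary of $\{g\le1\}$ contains no segment. A person with gauge $g$ and ideal $\bar\varphi$ prefers the alternative with the smaller cost

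$$J(x)=g(x-\bar\varphi).$$

A question is a pair $u=(x,y)$. The response is $r=1$ if $x$ is chosen and $r=-1$ otherwise, and the *comparator* is $h(x,y)=E[r\mid x,y]$. We call it *scale invariant*, with ideal $\bar\varphi$, if

$$h\big(\bar\varphi+t(x-\bar\varphi),\ \bar\varphi+t(y-\bar\varphi)\big)=h(x,y)\qquad\forall t>0. \tag{1}$$

Our main example is a *panel* of $m$ people with a common ideal and individual costs $J_i(x)=g_i(x-\bar\varphi)$. Its response is

$$h(x,y)=\Phi\big(\operatorname{sgn}(J_1(y)-J_1(x)),\ldots,\operatorname{sgn}(J_m(y)-J_m(x))\big),$$

where the voting rule $\Phi:\{\pm1\}^m\to\{\pm1\}$ is odd and $\Phi(1,\ldots,1)=1$. Ties form a null set, and we put $\operatorname{sgn}0=1$. Majority voting with $m$ odd is allowed, so the responses may contain cycles. A single person is a panel of identical members.

Condition (1) also holds if each question goes to a randomly selected member, or if a person errs with a probability that depends on the ratio $J(x)/J(y)$. It generally fails if that probability depends on the difference $J(x)-J(y)$.

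### B. The Experiment

All alternatives are drawn independently from a known density $p$, and the responses are independent given the questions. Throughout, $p$ is bounded, has bounded support, and is bounded below by a positive constant on an open ball $W$. The ideal need not belong to the support. We write $P$ for the law of one question.

A family of $m$-member panels is *compact* if every sequence in it has a subsequence, with a fixed voting rule, that converges to a panel of the family. Here convergence means that the ideals converge and the gauges converge uniformly on the unit sphere. For $\Lambda>1$, two examples are:

1) $\mathcal C_{\rm in}$: the ideal lies in a fixed closed ball of positive radius inside $W$, and $|z|/\Lambda\le g_i(z)\le\Lambda|z|$.
2) $\mathcal C_{\rm any}$: the ideal satisfies $|\bar\varphi|\le\Lambda$, each $g_i(z)^2-|z|^2/\Lambda^2$ is convex, and $|z|/\Lambda\le g_i(z)\le\Lambda|z|$.

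Both are compact by the Arzelà–Ascoli theorem, and the gauges in $\mathcal C_{\rm any}$ are strictly convex. Neither family requires differentiability.

Below, $C$ denotes a constant that may change from line to line. It may depend on fixed data such as $q$, $p$ and the family, but never on the number of comparisons.

## III. SCALE INVARIANCE

### A. Planes Through the Ideal

Under the Euclidean norm, each response confines the ideal to a half-space [1]. This is lost when the norm is unknown. Suitable averages of responses, however, confine the ideal to a plane.

*Lemma 3.1:* If $h$ satisfies (1), then for every $\psi\in C_c^1(W\times W)$,

$$\Big(\int h\,(\nabla_x\psi+\nabla_y\psi)\,du\Big)^T\bar\varphi=\int h\,(2q\psi+u^T\nabla\psi)\,du .$$

*Proof:* Let $\bar u=(\bar\varphi,\bar\varphi)$. By (1) and a change of variables, the integral $\int h(u)\,t^{2q}\psi(\bar u+t(u-\bar u))\,du$ does not depend on $t$. Differentiate at $t=1$. ∎

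Fix a sequence $\psi_1,\psi_2,\ldots$ whose span is dense in $C_c^1(W\times W)$ for the $C^1$ norm, and put

$$n_j(u)=\frac{\nabla_x\psi_j+\nabla_y\psi_j}{p(x)p(y)},\qquad b_j(u)=\frac{2q\psi_j+u^T\nabla\psi_j}{p(x)p(y)},$$

with both equal to zero outside $W\times W$. Rescale each $\psi_j$ so that $|n_j|\le1$ and $|b_j|\le1$. With $N_j=E[r\,n_j(u)]$ and $B_j=E[r\,b_j(u)]$, the lemma reads

$$N_j^T\bar\varphi=B_j,\qquad j=1,2,\ldots \tag{2}$$

Let $\lambda$ be the smallest eigenvalue of $H=\sum_j2^{-j}N_jN_j^T$. We call the comparator *nondegenerate* if $\lambda>0$. In that case (2) has a unique solution, so the responses on $W\times W$ determine the ideal.

Note that $Hv=0$ exactly when the distributional derivative of $h$ along $(v,v)$ vanishes on the convex set $W\times W$. Hence $h$ is degenerate if and only if, for some $v\ne0$ and every $t$,

$$h(x+tv,y+tv)=h(x,y) \tag{3}$$

for almost all $(x,y)$ such that both pairs lie in $W\times W$.

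### B. When the Apples Determine the Orange

Some condition is needed. If a cost is linear on $W$, as happens for a polyhedral norm seen through a single facet, then the comparisons cannot reveal how far away the ideal is. More generally, say that $J$ has a *direction of constant slope* if there are $v\neq0$ and $c\in\mathbb R$ with $J(x+tv)=J(x)+ct$ whenever $x,x+tv\in W$. For one person, this is the only obstruction.

*Theorem 3.1:*

(a) A panel is nondegenerate if $\bar\varphi\in W$, or if all its gauges are strictly convex.

(b) A single person is degenerate if and only if the cost has a direction of constant slope. In that case, some gauge with a different ideal gives the same responses on $W\times W$.

*Proof:* Write $J'(x;v)$ for the one-sided directional derivative. It is constant along each open ray from $\bar\varphi$.

1. *Suppose that (3) holds, and that $h=\pm\operatorname{sgn}(J(y)-J(x))$ a.e. on an open set $U\subset W\times W$, with a fixed sign. If $(x_0,y_0)\in U$ and $J(x_0)=J(y_0)>0$, then $J'(\cdot\,;v)$ is constant near $x_0$.*

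Take any $(x,y)\in U$ with $J(x)=J(y)>0$. Moving $x$ along its ray changes the sign of $J(y)-J(x)$, so $h$ is not a.e. constant near $(x,y)$. By (3), it is not a.e. constant near $(x+tv,y+tv)$ either. This forces $J(x+tv)=J(y+tv)$ for all small $t$, and so $J'(x;v)=J'(y;v)$.

Now let $x$ be near $x_0$. The point $x'$ on its ray with $J(x')=J(y_0)$ is also near $x_0$. Hence $J'(x;v)=J'(x';v)=J'(y_0;v)$.

2. *Part (a) holds if $\bar\varphi\in W$.* Let $v\neq 0$ and let $t>0$ be small. Every member chooses the first alternative near $(\bar\varphi,\bar\varphi+tv)$, and the second near $(\bar\varphi-tv,\bar\varphi)$. This contradicts (3).

3. *Part (a) holds if $\bar\varphi\notin W$ and the gauges are strictly convex.* Let $\Sigma$ be the set of points of $W\times W$ that have no neighborhood on which $h$ is a.e. constant. It is nonempty, because $W\times W$ is connected and $h(y,x)=-h(x,y)=\pm1$ a.e.

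The finitely many closed sets $\{J_i(x)=J_i(y)\}$ cover $\Sigma$, so one of them contains a nonempty relatively open part of $\Sigma$. That is, there are an index $i$, a point $u_0\in\Sigma$ and a neighborhood $U$ of $u_0$ such that $J_i(x)=J_i(y)$ on $\Sigma\cap U$.

The direction of $x-\bar\varphi$, the point $y$, and the number $J_i(y)-J_i(x)$ are continuous local coordinates near $u_0$. We may therefore shrink $U$ so that its two parts $\{J_i(y)>J_i(x)\}$ and $\{J_i(y)<J_i(x)\}$ are connected. Then $h$ is a.e. constant on each part, and the constants differ since $u_0\in\Sigma$.

If (3) held, point 1 would make $J_i$ affine on a segment parallel to $v$. As $q\ge2$, the segment can be chosen on a line that misses $\bar\varphi$. Then $g_i(z+z')=g_i(z)+g_i(z')$ for two linearly independent vectors, contrary to strict convexity.

4. *The criterion in (b) holds.* A direction of constant slope clearly gives (3). Conversely, assume (3) and apply point 1 with $y_0=x_0$. It shows that $J'(\cdot\,;v)$ is locally constant on the connected set $W\setminus\{\bar\varphi\}$. Integrating along $v$ gives constant slope.

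5. *Constant slope permits a second ideal.* Replacing $v$ by $-v$ if necessary, assume $c\le0$. We claim that $\inf_W(J-c)>0$. Otherwise $c=0$ and $\bar\varphi$ lies in the closure of $W$. By homogeneity, $g$ would then have zero slope along $v$ on an open half-space. It would thus be constant on a half-line, which is impossible for a gauge.

Let $S$ be the set of subgradients of $J$ at points of $W$. Every $s\in S$ satisfies $s^Tv=c$, and $J(x)=\sup_{s\in S}s^T(x-\bar\varphi)$ on $W$. For small $a>0$, the gauge

$$g^*(z)=\max\Big\{\sup_{s\in S}s^Tz,\ a|z|\Big\}$$

therefore satisfies $g^*(x-\bar\varphi-v)=J(x)-c$ on $W$. With ideal $\bar\varphi+v$, it gives the same responses. ∎

### C. An Asymptotic Observer

Equations (2) can be solved without storing the comparisons. At stage $i$, draw an index $j$ with probability $2^{-j}$, read the next two observations $(u,r)$ and $(u',r')$, and set

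$$e=r\,\big(n_j(u)^T\tilde\varphi^i-b_j(u)\big),\qquad \tilde\varphi^{i+1}=\tilde\varphi^i-\alpha_i\,e\,r'\,n_j(u'). \tag{4}$$

Between observations, only $\tilde\varphi^i$, $e$, $i$ and $j$ are kept. The use of two independent observations to estimate a product without bias is familiar from residual gradient methods [13].

*Theorem 3.2:* Let the comparator be scale invariant and nondegenerate, and let the gains be positive with $\sum\alpha_i=\infty$ and $\sum\alpha_i^2<\infty$. Then the observer (4) converges to $\bar\varphi$ almost surely, from any initial estimate. If $\alpha_i=a/i$ with $a\ge1/\lambda$, then $E|\tilde\varphi^i-\bar\varphi|^2=O(1/i)$.

*Proof:* By independence and (2), the conditional mean of $e\,r'n_j(u')$ is $H(\tilde\varphi^i-\bar\varphi)$. Its length is at most $|\tilde\varphi^i|+1$. Writing $D_i=|\tilde\varphi^i-\bar\varphi|^2$, we obtain

$$E[D_{i+1}\mid\text{past}]\le(1+2\alpha_i^2)D_i+2\alpha_i^2(1+|\bar\varphi|)^2-2\lambda\alpha_iD_i .$$

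The Robbins–Siegmund theorem [14] concerns nonnegative adapted sequences with $E[D_{i+1}\mid\text{past}]\le(1+a_i)D_i+b_i-c_i$ and $\sum(a_i+b_i)<\infty$. It states that, almost surely, $D_i$ converges and $\sum c_i<\infty$. Here this gives $\sum\alpha_iD_i<\infty$, so the limit is zero.

For $\alpha_i=a/i$ and large $i$, we have $ED_{i+1}\le(1-\frac3{2i})ED_i+C/i^2$. Induction gives $ED_i=O(1/i)$. ∎

Noisy comparators allow no better rate in general. Consider

$$h_\varphi(x,y)=\frac12\cdot\frac{|y-\varphi|-|x-\varphi|}{|y-\varphi|+|x-\varphi|}.$$

It is bounded by $1/2$, and its gradient in $\varphi$ is bounded in $L^2(P)$. Two ideals at distance $\eta$ therefore give laws of $k$ observations with relative entropy at most $Ck\eta^2$, and cannot be told apart when $\eta\ll k^{-1/2}$. Noiseless responses carry more information, as we show next.

## IV. THE OPTIMAL RATE

### A. Correcting a Rough Model

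Most responses are easy to predict. We therefore fit a rough panel to half of the data, evaluate (2) for that panel, and use the other half only to correct its mistakes.

*Theorem 4.1:* Let $p$ be as in Section II-B, and let $\mathcal C$ be a compact family of nondegenerate $m$-member panels. There is an estimator $\hat\varphi$, depending on $p$ and $\mathcal C$ and using $k\ge2$ responses, such that

$$\sup_{\mathcal C}\ E|\hat\varphi-\bar\varphi|^2\le C\,k^{-(q+3)/(q+1)} .$$

*Proof:* By compactness, there is a $\Lambda$ such that $|\bar\varphi|\le\Lambda$ and $|z|/\Lambda\le g_i(z)\le\Lambda|z|$ throughout $\mathcal C$. Put $\delta=k^{-2/(q+1)}$, $k_1=\lfloor k/2\rfloor$ and $k_2=k-k_1$.

1. *The eigenvalue $\lambda$ is bounded away from zero on $\mathcal C$.* When panels converge, their comparators converge off the null set of ties, so the matrices $H$ converge. Thus $\lambda$ is continuous and positive on a compact family.

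2. *The family has a small net.* Bronshtein's theorem [15] states that the convex bodies inside a fixed ball of $\mathbb R^q$ have a Hausdorff $\delta$-net with at most $\exp(C\delta^{-(q-1)/2})$ elements. If the unit balls of two of our gauges are at Hausdorff distance at most $\delta$, the gauges agree within a factor $1+\Lambda\delta$.

Discretizing the ideal as well, we obtain a finite set $\mathcal N\subset\mathcal C$ with

$$\log|\mathcal N|\le C\delta^{-(q-1)/2}=Ck\delta,$$

such that every panel of $\mathcal C$ has a *neighbor* in $\mathcal N$. The neighbor has the same voting rule, and each of its costs is within $\delta$ of the corresponding cost on the support of $p$.

3. *The first $k_1$ responses yield a comparator $\hat h$ with $E\,P(\hat h\ne h)\le C\delta$.* For $\nu\in\mathcal N$, let $S_\nu$ be the set of questions on which some member of $\nu$ has $|J_i(x)-J_i(y)|\le2\delta$. The volume of $\{J_i\le t\}$ is $t^q\operatorname{vol}\{g_i\le1\}$, and $p$ is bounded with bounded support. Hence $P(S_\nu)\le C\delta$.

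Let $\hat h$ be the comparator of the first $\nu\in\mathcal N$ that reproduces all observed responses outside $S_\nu$. The neighbor of the true panel qualifies, so such a $\nu$ exists.

Now fix $\nu$, and suppose that its errors outside $S_\nu$ have probability greater than $(\log|\mathcal N|+t)/k_1$. It then qualifies with probability at most $e^{-t}/|\mathcal N|$. A union bound and an integration over $t\ge0$ give

$$E\,P(\hat h\neq h)\le C\delta+\frac{\log|\mathcal N|+1}{k_1}\le C\delta .$$

4. *The remaining responses give accurate planes.* Define

$$\hat N_j=\int\hat h\,n_j\,dP+\frac1{k_2}\sum_{i>k_1}\big(r_i-\hat h(u_i)\big)n_j(u_i), \tag{5}$$

and define $\hat B_j$ in the same way from $b_j$. Given $\hat h$, these are unbiased for $N_j$ and $B_j$. Each summand has length at most 2 and vanishes unless $\hat h$ errs. By point 3,

$$E|\hat N_j-N_j|^2+E|\hat B_j-B_j|^2\le C\delta/k,$$

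uniformly in $j$. Consequently, the quantity

$$\Delta^2=\sum_j2^{-j}\big(\Lambda|\hat N_j-N_j|+|\hat B_j-B_j|\big)^2$$

has expectation at most $C\delta/k$.

5. *Accurate planes give an accurate ideal.* Let

$$R(\varphi)=\Big(\sum_j2^{-j}(N_j^T\varphi-B_j)^2\Big)^{1/2},$$

and let $\hat R$ be the same expression formed from $\hat N_j$ and $\hat B_j$. Take $\hat\varphi$ to be the shortest minimizer of $\hat R$ on $\{|\varphi|\le\Lambda\}$. On that ball $|\hat R-R|\le\Delta$, and $R(\bar\varphi)=0$ by (2). Therefore

$$\sqrt\lambda\,|\hat\varphi-\bar\varphi|\le R(\hat\varphi)\le\hat R(\bar\varphi)+\Delta\le2\Delta .$$

Since $\delta/k=k^{-(q+3)/(q+1)}$, points 1 and 4 complete the proof. ∎

The values of $p$ cancel in the integral in (5). If only $W$ and the bounds on $p$ and its support are known, one may drop the sum. Then $\Delta\le C\,P(\hat h\ne h)$, and the same proof gives $E|\hat\varphi-\bar\varphi|\le Ck^{-2/(q+1)}$. We do not claim that this rate is optimal for an unknown density.

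### B. A Matching Lower Bound

With the norm held fixed, a displacement of the ideal much larger than $1/k$ typically changes many responses. We will conceal all of these changes at once behind small random ripples in the norm.

For $0<\tau<1$, let $\mathcal G_\tau$ be the set of symmetric norms, smooth away from the origin, for which the Hessian of $g^2/2$ is within $\tau$ of the identity in operator norm at every nonzero point.

*Theorem 4.2:* Let $q\ge2$, let $p$ be a bounded density with bounded support, and fix any $\varphi^0\in\mathbb R^q$ and $\tau\in(0,1)$. There is a $c>0$ with the following property. For all large $k$ and every estimator based on $k$ responses, some single noiseless person with $g\in\mathcal G_\tau$ and $|\bar\varphi-\varphi^0|\le\tau$ satisfies

$$\Pr\Big(|\hat\varphi-\bar\varphi|\ge c\,k^{-(q+3)/(2q+2)}\Big)\ge\frac14 .$$

*Proof:* Translate so that $\varphi^0=0$. We will choose a small constant $c_0\le1/2$, and then a small constant $\kappa$. The constants $C$ will not depend on $\kappa$. Define $\sigma,\delta,\varepsilon,\eta$ by

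$$\delta=c_0\sigma^2,\qquad k\delta\sigma^{q-1}=\kappa,\qquad\varepsilon=\sigma^{(q-1)/2},\qquad\eta=\varepsilon\delta . \tag{6}$$

Then $\sigma\to0$ as $k\to\infty$, and $\eta$ is a constant multiple of $k^{-(q+3)/(2q+2)}$. Let $\varphi^1$ be any point with $|\varphi^1|=\eta$.

1. *A random norm in $\mathcal G_\tau$.* On the unit sphere, use the distance $\rho(\theta,\theta')=\min\{|\theta-\theta'|,|\theta+\theta'|\}$, which identifies antipodal points. Let $\theta_1,\ldots,\theta_M$ be a maximal $\sigma$-separated set. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to 1 on $[0,4]$ and to 0 on $[9,\infty)$, and define the *bumps*

$$f_j(\theta)=\chi\big(|\theta-\theta_j|^2/\sigma^2\big)+\chi\big(|\theta+\theta_j|^2/\sigma^2\big).$$

For small $\sigma$, each $f_j$ is even and takes values in $[0,1]$. It equals 1 within distance $2\sigma$ of $\theta_j$, and vanishes at distance $3\sigma$ or more. Its first and second derivatives are bounded by $C/\sigma$ and $C/\sigma^2$. By separation, at most $C$ bumps are nonzero at any point.

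For $\xi\in[-1,1]^M$, put

$$g_\xi(z)=|z|\exp\Big(\delta\sum_j\xi_jf_j(z/|z|)\Big).$$

The exponent has $C^2$ norm at most $Cc_0$ on the sphere. Fix $c_0$ so small that the Hessian of $g_\xi^2/2$ is within $\tau$ of the identity. Then $g_\xi^2$ is convex, so $g_\xi$ is a norm and belongs to $\mathcal G_\tau$.

Let the $\xi_j$ be independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. For $a=0,1$, let $Q_a$ be the joint law of the $k$ questions and responses when the ideal is $\varphi^a$ and the norm is $g_\xi$. We will show that the total variation distance between $Q_0$ and $Q_1$ is at most $1/2$.

2. *Only a few questions matter.* There is a constant $C_1$ such that $\big|g_\xi(x-\varphi^a)-|x|\big|<C_1\delta/2$ on the support of $p$, for all $\xi$ and $a$. Call a question *close* if $\big||x|-|y|\big|\le C_1\delta$. Any other question receives the same response for all $\xi$ and $a$.

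By integration in polar coordinates, the probability that some close question has $\min(|x|,|y|)<\sigma$ is at most

$$Ck\delta\sigma^{2q-1}=C\kappa\sigma^q. \tag{7}$$

Call a close question *critical* if $\min(|x|,|y|)\ge\sigma$. Its two *ends* are the directions $x/|x|$ and $y/|y|$, and its *weight* is $\omega=1/\min(|x|,|y|)$. For every measurable $F\ge0$,

$$E\Big[\mathbf 1_{\rm critical}\,(1+\omega^2)\,F\Big(\frac x{|x|},\frac y{|y|}\Big)\Big]\le C\delta\iint F\,d\theta\,d\theta' . \tag{8}$$

To see this, bound $p$ by a constant on a ball of radius $L$ that contains its support. The two radii of a critical question are within a factor 2 of each other. The radial integral is therefore at most $C\delta\int_0^L(1+t^{-2})t^{2q-2}dt$, and the last integral is finite because $q\ge2$.

3. *The critical questions are unlikely to form a loop.* A *loop* is a cyclic sequence of $\ell\ge1$ distinct critical questions, each with its ends labeled entry and exit, in which every exit is within distance $16\sigma$ of the next entry.

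There are at most $(2k)^\ell$ labeled sequences. For each, the $\ell$ proximity conditions involve disjoint pairs of ends. By (8) and independence, it is a loop with probability at most $(C\delta\sigma^{q-1})^\ell$. Thus a loop exists with probability at most $\sum_{\ell\ge1}(C\kappa)^\ell$.

Call the list of questions *good* if it has no loop and all its close questions are critical. Together with (7), this shows that, for small $\kappa$,

$$\Pr(\text{not good})\le C\kappa . \tag{9}$$

In points 4–6, we fix a good list.

4. *Every nonempty set of critical questions has a free end.* Call two different ends *adjacent* if their distance is at most $8\sigma$. They may belong to the same question. An end is *free* in a set of questions if it is adjacent to no other end of that set.

Suppose that no end is free. Start at the exit of any question, move to an adjacent end, declare it an entry, leave by the other end of that question, and repeat. Stop on first reaching a question already visited.

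If we reach its entry, we have a loop. If we reach its exit, it is not the current question, and that exit is adjacent to the entry of its successor. The current exit is then within $16\sigma$ of that entry, and again we have a loop. Both cases contradict goodness.

5. *The responses are governed by triangular systems.* The response to a critical question $(x_i,y_i)$ is the sign of

$$Z_i^a(\xi)=\frac1\delta\log\frac{|y_i-\varphi^a|}{|x_i-\varphi^a|}+\sum_j\xi_j\Big[f_j\Big(\frac{y_i-\varphi^a}{|y_i-\varphi^a|}\Big)-f_j\Big(\frac{x_i-\varphi^a}{|x_i-\varphi^a|}\Big)\Big].$$

Passing from $a=0$ to $a=1$ moves each direction by at most $2\eta\omega_i\le\sigma$. It changes the first term by at most $C\eta\omega_i/\delta$, and the sum by at most $C\eta\omega_i/\sigma$. Hence

$$|Z_i^1(\xi)-Z_i^0(\xi)|\le C\varepsilon\omega_i\qquad\forall\xi\in[-1,1]^M. \tag{10}$$

Under either hypothesis, the bump $f_j$ can affect only ends within $4\sigma$ of $\theta_j$, and any two such ends are adjacent. Join two critical questions when they have adjacent ends. Different connected components of this graph then involve disjoint sets of coefficients $\xi_j$.

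Consider a component with $\ell$ questions. By point 4, we can remove its questions one at a time, always choosing one that has a free end. Number them $1,\ldots,\ell$ in the reverse order, so that question $i$ has an end that is free among questions $1,\ldots,i$.

Choose $\theta_{j(i)}$ within $\sigma$ of that end, and call $\zeta_i=\xi_{j(i)}$ the *pivot* of question $i$. Under both hypotheses, $f_{j(i)}$ equals 1 at that end and vanishes at all other ends of questions $1,\ldots,i$. In particular, the pivots are distinct coefficients.

Now condition on all coefficients that are not pivots. The components remain independent, and within a component,

$$(Z_1^a,\ldots,Z_\ell^a)=T_a(\zeta)$$

for an affine map $T_a$. Its linear part is lower triangular, with diagonal entries $\pm1$ and all entries in $[-1,1]$. So $T_a$ preserves volume. By forward substitution, $T_a^{-1}$ is $2^\ell$-Lipschitz in the maximum norm.

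6. *Each component carries little information.* For two densities, write $d^2=\int(\sqrt{f}-\sqrt{f'})^2$ for the squared Hellinger distance. Recall that total variation is at most $d$, and that $d^2$ is subadditive over product measures [16].

The square root of the density of $T_a(\zeta)$ is $\Psi\circ T_a^{-1}$, where $\Psi(\zeta)=\prod_i\cos(\pi\zeta_i/2)$ on $[-1,1]^\ell$ and $\Psi=0$ elsewhere. The function $\Psi$ is $2\ell$-Lipschitz on $\mathbb R^\ell$ in the maximum norm.

If $z=T_0(\zeta)$ with $\zeta$ in the cube, then (10) gives

$$\|T_1^{-1}z-T_0^{-1}z\|_\infty\le2^\ell\|T_0\zeta-T_1\zeta\|_\infty\le C\,2^\ell\varepsilon\max_i\omega_i .$$

The same bound holds if $z=T_1(\zeta)$ with $\zeta$ in the cube. The union of the two supports has volume at most $2^{\ell+1}$. Therefore, for a constant $C_2$, the two laws of this component satisfy

$$d^2\le C_2^{\,\ell}\,\varepsilon^2\sum_{i=1}^\ell\omega_i^2 .$$

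This bound does not depend on the coefficients on which we conditioned. Let $\ell(i)$ be the size of the component containing the critical question $i$, and set

$$V=\sum_{i\ \rm critical}\omega_i^2\,C_2^{\,\ell(i)} .$$

Given a good list, the two laws of the responses are then within $\varepsilon\sqrt V$ in total variation.

7. *The total information is small.* We bound $V$ by summing over all connected sets of critical questions with one marked question. For sets of size $\ell$, there are at most $k^\ell/(\ell-1)!$ choices of the indices and the mark, and $\ell^{\ell-2}\le e^\ell(\ell-1)!$ spanning trees. There are $4^{\ell-1}$ ways to specify which ends are adjacent along the edges of the tree.

For each choice, apply (8) to every question and integrate the directions, starting from the leaves. The expectation of the indicator of that choice, multiplied by the squared weight of the marked question, is at most $(C\delta)^\ell(C\sigma^{q-1})^{\ell-1}$. Hence, for small $\kappa$,

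$$EV\le Ck\delta\sum_{\ell\ge1}(C\kappa)^{\ell-1}\le Ck\delta .$$

By (6), $\varepsilon^2EV\le C\kappa$. The questions have the same law under both hypotheses, so (9) and the Cauchy–Schwarz inequality give

$$\|Q_0-Q_1\|_{TV}\le C\kappa+C\sqrt\kappa .$$

Fix $\kappa$ so that this is at most $1/2$.

8. *Conclusion.* No estimate is at distance less than $\eta/2$ from both ideals. Therefore

$$Q_0\big(|\hat\varphi-\varphi^0|\ge\eta/2\big)+Q_1\big(|\hat\varphi-\varphi^1|\ge\eta/2\big)\ge\tfrac12 .$$

One of these terms is at least $1/4$. Since it is an average over $\xi$, the same is true for some fixed norm $g_\xi$. ∎

## V. APPLES AND ORANGES

The families of Section II-B are nondegenerate by Theorem 3.1. For small $\tau$, each also contains the single persons of Theorem 4.2, with $\varphi^0$ any interior point of its set of ideals. We thus have the following.

*Corollary 5.1:* Let $q\ge2$, and let $p$ be known and as in Section II-B. For $\mathcal C=\mathcal C_{\rm in}$ or $\mathcal C=\mathcal C_{\rm any}$, as $k\to\infty$,

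$$\inf_{\hat\varphi}\ \sup_{\mathcal C}\ \big(E|\hat\varphi-\bar\varphi|^2\big)^{1/2}\ \asymp\ k^{-\frac12-\frac1{q+1}} .$$

The measure of similarity itself is much harder to learn, even with the ideal given. In the proof of Theorem 4.2, take $\theta_1$ to be the first coordinate vector $e_1$, keep the ideal at the origin, and compare $\xi=0$ with $\xi=(1,0,\ldots,0)$. The responses differ only if a close question has a direction within $3\sigma$ of $\theta_1$, which has probability at most $C\kappa$. Yet the ratio $g(e_1)/g(e_2)$ changes from $1$ to $e^\delta$. This single tradeoff between two features therefore cannot be estimated, uniformly over $\mathcal G_\tau$, to a smaller order than $k^{-2/(q+1)}$.

For illustration, borrow the numbers of the experiment in [1]: thirteen people judge apples described by fifteen features. Suppose that the features can be varied freely in some ball, and that the panel belongs to $\mathcal C_{\rm any}$ and votes by majority. It may well exhibit Condorcet's paradox. Nevertheless, the orange can be located with error of order $k^{-9/16}$, while even one person's norm cannot be learned faster than $k^{-1/8}$.

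Smoother norms bring the rate closer to the $1/k$ of a known norm. For an integer $\beta\ge3$, restrict either family to gauges with $\|g-1\|_{C^\beta}\le1$ on the unit sphere. These have uniform $\delta$-nets of logarithmic size $C\delta^{-(q-1)/\beta}$ [17], so the proof of Theorem 4.1 applies with $\delta=k^{-\beta/(\beta+q-1)}$. The proof of Theorem 4.2 applies with $\delta=c_0\sigma^\beta$ in (6), which keeps $g_\xi$ in the restricted class for small $c_0$. The minimax rate is then $k^{-1+(q-1)/(2\beta+2q-2)}$.

## VI. CONCLUSIONS

We have shown that an ideal can be located far more accurately than the measure of similarity that defines it. For strictly convex norms, this can be done without presenting anything close to the ideal. Scale invariance gives linear equations for the ideal, and a finite-memory observer solves them. For noiseless panels in $\mathcal C_{\rm in}$ or $\mathcal C_{\rm any}$ and a known sampling density, a corrected version of the same equations attains the minimax rate $k^{-(q+3)/(2q+2)}$.

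These are results for fixed dimension. The constant in the upper bound comes from compactness, and we have not quantified its growth with $q$ or with the distance from the apples to the orange. The optimal estimator searches a large net and, unlike the observer, needs memory that grows with $k$. Both points would need attention before the method is used to teach motions to a robot.
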